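# Size-Free Error Bounds for Wasserstein Distributionally Robust Regression: The Exact Exponent of the Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-constrained neural networks generalize at rate $\sqrt{\log d/n}$, whatever their size. The bounds of Liu, Jiao, Wang and Huang for Wasserstein distributionally robust regression over the same networks grow with the size. We determine how far this dependence can be removed. For a Wasserstein ball of order $k$ and radius $\delta$, and the activation $\max\{x,0\}^m$, the robust estimator has estimation error $O(\sqrt{\log d/n}+\delta^{\min\{k,m,2\}})$. The second term cannot be improved for any $k$ or $m$. Once the dimension and the width exceed $n$ by a polylogarithmic factor, an exact empirical minimizer with one hidden layer has excess risk of this order. On a suitable subclass of networks, so does every estimator with values in that subclass. The sample size needed for accuracy $\epsilon$ therefore jumps from $\log d$ to $d^{1+o(1)}$ at $\epsilon\asymp\delta^{\min\{k,m,2\}}$. The lower bounds use networks of bounded norm that read the perturbation as a probabilistically checkable proof that the input was not in the training sample.

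*Keywords:* distributionally robust optimization, lower bounds, norm-constrained networks, proofs of proximity.

## 1. Introduction

Let $(X,Y)\sim\mathbb P$ follow the regression model $Y=f_0(X)+\varepsilon$, with $X\in\mathcal X=[0,1]^d$. Wasserstein distributionally robust optimization (WDRO) judges a candidate $f$ by its local worst-case risk

$$
\mathcal R_{\mathbb P,k}(f;\delta)=\sup_{\mathbb Q:\,W_k(\mathbb Q,\mathbb P)\le\delta}\mathbb E_{\mathbb Q}\,\ell(Y-f(X)).
$$

Liu, Jiao, Wang and Huang [17] minimize the empirical version of this risk over feedforward networks with activation $\sigma_m(x)=\max\{x,0\}^m$, size at most $\mathcal S$ and norm at most $K$. Their Theorems 4.1 and 4.3 contain a stochastic term $\mathcal S/n$, up to logarithms. They also contain $\delta K$ when $k=1$, and both $\delta$ and $\delta^{\min\{k,2\}}K^2$ when $k>1$ and $m\ge2$. Since $\mathcal S>d$, these bounds are uninformative for $d\ge n$.

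One might expect the size to be removable. Without robustness, the norm constraint alone gives the rate $\sqrt{\log d/n}$ [3, 13]. Moreover, the constraint in [17] bounds the $\ell_1$ norms of the weight vectors, which is the norm dual to the $\ell_\infty$ transport cost used there. For linear predictors this pairing avoids any polynomial dependence on $d$ [24].

We show that the size can be removed at a price of exact order $\delta^q$, where

$$
q=\min\{k,m,2\}.
$$

Our contributions are the following.

1. We bound the robust generalization gap by $C(\sqrt{\log d/n}+\delta^q)$, for any width. For $k>1$ and $m\ge2$, no term linear in $\delta$ is needed.
2. For every $k\ge1$ and $m\ge1$, we construct a distribution under which an exact empirical WDRO minimizer has excess risk at least $c\delta^q$. The construction needs only $d,W\ge n\,\mathrm{polylog}\,n$.
3. For the least favorable subclass of networks, we show that the minimax rate among estimators with values in that subclass is $\sqrt{\log d/n}+\delta^q$, up to constants.
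4. We locate the sample size at which the term $\delta^q$ disappears, namely $n=d^{1+o(1)}$.

The power $\delta^{\min\{k,2\}}$ enters [17] as a Taylor remainder. Our results show that in high dimension it is a real statistical error of the estimator. They also show that the smoothness condition $m\ge2$ changes the rate.

The exponent has a short explanation. The adversary can move mass $p$ through a distance $\rho$ when $p\rho^k\le\delta^k$. Within distance $\rho$ of most unseen points, a network of bounded norm can hide a gain of order $\rho^{\min\{m,2\}}$ that is absent near every sample point. The maximum of $p\rho^{\min\{m,2\}}$ over $p,\rho\le1$ is $\delta^q$.

### 1.1 Related works

Lee and Raginsky [16] bound the WDRO excess risk through supremum-norm covering numbers; see [6] for recent radius-free guarantees. Expansions of the worst-case risk around a gradient penalty appear in [2, 12, 17] and are used for generalization in [1, 11]. Our upper bound follows that route. Its additional ingredient is a size-free analysis of the first-order term that accounts for the boundary of $\mathcal X$.

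For pointwise $\ell_\infty$ attacks, Yin, Ramchandran and Bartlett [24] and Khim and Loh [15] analyze surrogates of the adversarial loss. The results of [24] suggest that $\ell_1$ constraints might remove the dimension dependence for networks. Bounds for the true loss depend polynomially on the dimension or width [19, 22], or on norms that grow with them in our setting [23]. The lower bounds in [22, 24] come from linear predictors and give no polynomial dependence on $d$ under $\ell_1$ constraints.

Bad empirical minimizers are known in stochastic convex optimization [10, 21]. Montasser, Hanneke and Srebro [18] show that robust learning can fail for all estimators with values in a given class, and our Theorem 4.3 borrows their random-support argument. Those works design the loss or the class for the purpose. Here the loss is Huber's and the functions must be shallow networks of bounded norm.

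Encoding constraint systems in networks is familiar from hardness results for verification [14]. We use the proofs of proximity of [4, 9], in the nearly linear-size form of [5, 8], as combinatorial objects. No computational assumption is involved.

**Notation.** Constants $c,C>0$ depend only on $(k,m,L,K)$, where $L$ is the depth. They never depend on $n$, $d$, $W$ or $\delta$. We write $\|\cdot\|$ for the $\ell_\infty$ norm, $B(x,r)$ for a closed ball in $\mathcal X$, and $u_\pm=\max\{\pm u,0\}$.

Section 2 gives two properties of the local worst-case risk, and Section 3 treats the networks. Section 4 states the main results, and Section 5 discusses their limits. All proofs are in the appendices.

## 2. The local worst-case risk

Let $k\in[1,\infty)$, $\delta\in(0,1]$ and $d\ge2$. As in [17], the distance $W_k$ is induced by $\|\cdot\|$. The distribution $\mathbb Q$ ranges over distributions on $\mathcal Z=\mathcal X\times\mathbb R$. The data distribution belongs to the set $\mathcal P$ of distributions on $\mathcal X\times[-1,1]$. For $z=(x,y)$, put $\ell_f(z)=\ell(y-f(x))$ and $\mathcal R_{\mathbb P}(f)=\mathbb E_{\mathbb P}\ell_f(Z)$.

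**Assumption 1.** The loss $\ell\ge0$ is convex, $\ell(0)=0$, $|\ell'|\le1$, and $\ell'$ is $1$-Lipschitz.

The lower bounds use the Huber loss, given by $\ell'(u)=\max\{-1,\min\{u,1\}\}$.

For differentiable $f$, define

$$
M_f(z,r)=|\ell'(y-f(x))|+\sum_{j=1}^d\Big[(\partial_j\ell_f(z))_+\mathbf 1\{r<1-x_j\}+(\partial_j\ell_f(z))_-\mathbf 1\{r<x_j\}\Big].
$$

This is the marginal first-order gain from lengthening a move of length $r$. It equals $\|\nabla\ell_f(z)\|_1$ until the move reaches the boundary of $\mathcal X$. Set

$$
\Gamma_{\mathbb P}(f)=\inf_{\gamma\ge0}\Big\{\gamma\delta^k+\int_0^1\mathbb E_{\mathbb P}\big(M_f(Z,r)-k\gamma r^{k-1}\big)_+\,dr\Big\}.
$$

**Lemma 2.1.** *Suppose that $\|\nabla\ell_f(z)\|_1\le B$ and $\|\nabla\ell_f(z)-\nabla\ell_f(z')\|_1\le B\|z-z'\|$ on $\mathcal Z$. Then, for every $\mathbb P\in\mathcal P$,*

$$
|\mathcal R_{\mathbb P,k}(f;\delta)-\mathcal R_{\mathbb P}(f)-\Gamma_{\mathbb P}(f)|\le B\delta^{\min\{k,2\}}.
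$$

To identify exact minimizers we use the usual saddle-point criterion.

**Lemma 2.2.** *Let $(Z,Z')$ be a finitely supported pair with $Z\sim\mathbb P$ and $\mathbb E\|Z'-Z\|^k=\delta^k$. Suppose that, for some $\gamma\ge0$,*

*(i) almost surely, $Z'$ maximizes $z'\mapsto\ell_f(z')-\gamma\|z'-Z\|^k$ over $\mathcal Z$;*

*(ii) $\mathbb E[\ell'(Y'-f(X'))\mid X']=0$.*

*Then every measurable $h$ satisfies*

$$
\mathcal R_{\mathbb P,k}(f;\delta)=\mathbb E\ell_f(Z')\le\mathbb E\ell_h(Z')\le\mathcal R_{\mathbb P,k}(h;\delta).
$$

## 3. Norm-constrained networks and the robust estimator

Consider networks $f=A_L\,g_{L-1}\circ\cdots\circ g_0$, where $g_l(x)=\sigma_m(A_lx+b_l)$. Following [17], their norm is

$$
m^L\|A_L\|_\infty\prod_{l=0}^{L-1}\max\{\|(A_l,b_l)\|_\infty,1\}^{m^{L-l}},
$$

where $\|A\|_\infty$ is the largest $\ell_1$ norm of a row. Let $\mathcal F=\mathcal{NN}(W,L,K)$ consist of the networks with width at most $W$, depth at most $L$ and norm at most $K$. By rescaling, we may assume $\|(A_l,b_l)\|_\infty\le1$ in all hidden layers and $\|A_L\|_\infty\le K$ [17, Lemma A.3]. Each $f\in\mathcal F$ is $K$-Lipschitz and bounded by $K$, so no truncation is needed.

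Let $\mathbb P_n$ be the empirical distribution of $n$ independent observations. A *WDRO estimator* over $\mathcal G\subseteq\mathcal F$ is any minimizer of $\mathcal R_{\mathbb P_n,k}(\cdot;\delta)$ over $\mathcal G$. We measure the error by

$$
\mathcal E_{\mathbb P}(f;\mathcal G)=\mathcal R_{\mathbb P,k}(f;\delta)-\inf_{h\in\mathcal G}\mathcal R_{\mathbb P,k}(h;\delta).
$$

The excess risk in [17] takes the infimum over $\mathcal G\cup\mathcal H^\alpha$, where $\mathcal H^\alpha$ is a Hölder ball. It equals $\mathcal E_{\mathbb P}$ plus a nonnegative approximation error that does not depend on the estimator. Our lower bounds therefore apply to it as well.

### 3.1 Complexity of the first-order term

Call a class of functions on $\mathcal X\times[-1,1]$ *small* if it is uniformly bounded by $C$ and, for all $z_1,\dots,z_n$,

$$
\mathbb E\sup_g\Big|\frac1n\sum_{i=1}^n\epsilon_ig(z_i)\Big|\le C\sqrt{\frac{\log d}{n}},
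$$

where the $\epsilon_i$ are independent random signs.

**Lemma 3.1.** *Under Assumption 1, the class $\{\ell_f:f\in\mathcal F\}$ is small. If $m\ge2$, every $f\in\mathcal F$ satisfies the hypothesis of Lemma 2.1 with $B=C$, and $\{M_f(\cdot,r):f\in\mathcal F\}$ is small, uniformly in $r$.*

### 3.2 Networks that verify proofs

The remainder in Lemma 2.1 behaves very differently. Fix $n\ge3$, and put $t=\lceil8\log(4n)\rceil$ and $\mu=\min\{m,2\}$. For $T\subseteq\{0,1\}^t$, let $\mathrm{Far}(T)$ be the set of strings at Hamming distance at least $t/4$ from every element of $T$. By Hoeffding's inequality, each element of $T$ excludes a fraction at most $e^{-t/8}\le1/(4n)$ of the strings. Hence

$$
|T|\le2n\quad\Longrightarrow\quad|\mathrm{Far}(T)|\ge2^{t-1}.\tag{1}
$$

Let $D_n=\lceil C_*n(\log n)^{C_*}\rceil$, where $C_*$ is a sufficiently large constant depending only on $m$.

**Theorem 3.2.** *There are constants $c,C>0$ and $\tau\in(0,1/4]$, depending only on $m$, with the following property. For $d\ge D_n$ there are $e^*\in\{0,1\}^{d-1}$ and distinct binary vectors $e^a\le e^*$, indexed by $a\in\{0,1\}^t$. For every $\rho\in(0,1/16]$ and every $T$ with $|T|\le2n$, there is a function*

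$$
G(\xi)=\sum_{l\le D_n/2}c_l\,\sigma_m(w_l^\top\xi+b_l),\qquad\sum_l|c_l|\le C,\quad\|w_l\|_1+|b_l|\le C,
$$

*such that:*

*(a) $G\le0$ on $\rho e^a+[0,2\rho]^{d-1}$, for every $a\in T$;*

*(b) $G\ge c\rho^\mu$ somewhere in $\rho e^a+[0,2(1-\tau)\rho]^{d-1}$, for every $a\in\mathrm{Far}(T)$;*

*(c) $G\ge0$ on $\rho e^*+[-2\rho,0]^{d-1}$, and $G(\rho e^*)=0$;*

*(d) $G=0$ on $(-\infty,-1/4]^{d-1}$.*

By (a) and (b), a perturbation can raise $G$ near most unseen inputs but near no input in $T$. Properties (c) and (d) will allow us to add $G$ to an empirical minimizer without changing its empirical worst-case risk.

## 4. Main results

### 4.1 A size-free upper bound

**Theorem 4.1.** *Under Assumption 1, for all $W$, $n$, $d$, $\delta$ and $\mathbb P\in\mathcal P$,*

$$
\mathbb E\sup_{f\in\mathcal F}\big|\mathcal R_{\mathbb P,k}(f;\delta)-\mathcal R_{\mathbb P_n,k}(f;\delta)\big|\le C\Big(\sqrt{\frac{\log d}{n}}+\delta^q\Big).
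$$

*Every WDRO estimator $\hat f$ over any $\mathcal G\subseteq\mathcal F$ has $\mathbb E\,\mathcal E_{\mathbb P}(\hat f;\mathcal G)$ at most twice this bound.*

### 4.2 Matching lower bounds

In this subsection $\ell$ is the Huber loss. The constants $K_0$ and $\delta_0>0$ depend only on $(k,m)$.

**Theorem 4.2.** *Let $n\ge3$, $d,W\ge D_n$, $L\ge1$, $K\ge K_0$ and $\delta\le\delta_0$. There are $\mathbb P\in\mathcal P$ and a WDRO estimator $\hat f$ over $\mathcal F$ such that, with probability at least $1-8\exp(-cn\delta^q)$,*

$$
\mathcal E_{\mathbb P}(\hat f;\mathcal F)\ge c\,\delta^q.
$$

*On this event, $\hat f$ has one hidden layer and minimizes $\mathcal R_{\mathbb P_n,k}(\cdot;\delta)$ over all measurable functions. The minimum of $\mathcal R_{\mathbb P,k}(\cdot;\delta)$ over all measurable functions is attained in $\mathcal F$.*

The error is thus caused by neither approximation nor inexact optimization. For fixed $\delta$ and, for example, $d=W=n^2$, it does not tend to zero. In the same setting the natural risks converge uniformly over $\mathcal F$.

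**Remark 4.1.** The example satisfies the regularity assumption of [17]. For any $\alpha>1$ and $d\ge C_\alpha\delta^{-2}$, its Huber regression function lies in $\mathcal H^\alpha$, and Assumption 1 of [17] holds with zero bias constants. This is checked at the end of Appendix C.3.

Theorem 4.2 exhibits one bad minimizer. On a suitable subclass, no selection rule or penalty avoids the error.

**Theorem 4.3.** *Under the conditions of Theorem 4.2, and if $\log d\le n$,*

$$
\sup_{\mathcal G\subseteq\mathcal F}\ \inf_{\hat f\in\mathcal G}\ \sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathcal E_{\mathbb P}(\hat f;\mathcal G)\asymp\sqrt{\frac{\log d}{n}}+\delta^q,
$$

*where the infimum is over all estimators with values in $\mathcal G$.*

### 4.3 The transition in sample size

The next proposition uses standard tools. It shows that the dimension condition above is nearly optimal, and that the lower bounds do not extend to unrestricted estimators.

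**Proposition 4.4.** *Under Assumption 1, for each $\epsilon\in(0,1)$ there is $C_\epsilon$, independent of $d$, $W$, $\delta$ and $\mathbb P$, such that:*

*(i) if $n\ge C_\epsilon d\log d$, the expected supremum in Theorem 4.1 is at most $\epsilon$;*

*(ii) if $n\ge C_\epsilon\log d$, there is a polynomial-valued estimator $\tilde f$ with $\mathbb E\,\mathcal E_{\mathbb P}(\tilde f;\mathcal F)\le\epsilon$ for all $\mathbb P\in\mathcal P$.*

Let $n(\epsilon,d)$ be the smallest sample size from which on every WDRO estimator over $\mathcal F$ has expected error at most $\epsilon$, for all $\mathbb P\in\mathcal P$. Theorems 4.1 and 4.2 and Proposition 4.4(i) give the following.

**Corollary 4.5.** *Take the Huber loss and $W\ge d$. Fix $K\ge K_0$, $\delta\le\delta_0$ and $\epsilon\in(0,1)$. For all large $d$,*

$$
\begin{aligned}
n(\epsilon,d)&\le C\epsilon^{-2}\log d&&\text{if }\epsilon\ge C\delta^q,\\
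d/(\log d)^{C}\le n(\epsilon,d)&\le C_\epsilon d\log d&&\text{if }\epsilon\le c\delta^q.
\end{aligned}
$$

Below accuracy $c\delta^q$, empirical WDRO can therefore need exponentially more data than the estimator in Proposition 4.4(ii).

## 5. Discussion

For smooth activations, the local worst-case risk splits into the natural risk, a gradient penalty and a remainder. The norm constraint controls the first two at a size-free rate. In the worst case, the remainder does not generalize until $n$ is nearly as large as $d$. This gives the distinction between $k=1$ and $k>1$ drawn in [17] a statistical meaning, with a further change at $k=2$.

Our results concern a fixed norm bound and growing dimension. They do not assert that the fixed-dimension bounds of [17] are tight. The example in Theorem 4.2 also has good empirical minimizers, and we do not know whether all minimizers over the full class $\mathcal F$ can be made bad. The dependence on $K$ and the exact rate for $d<n$ remain open.

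## Appendix A. Auxiliary results

**Lemma A.1** (Rademacher calculus; see [3]). *A class of $O(d)$ uniformly bounded functions is small. Smallness is preserved by a bounded number of unions, sums, absolutely convex hulls, compositions with Lipschitz functions, and products. A small class satisfies $\mathbb E\sup_g|(\mathbb P_n-\mathbb P)g|\le C\sqrt{\log d/n}$.*

These are the finite-class bound, the contraction inequality and symmetrization. Products follow from $4gh=(g+h)^2-(g-h)^2$.

**Lemma A.2** (Dinur's assignment testers [8], building on [5]). *There are absolute constants $\varepsilon_0\in(0,1)$ and $C_0$, and a finite alphabet $\Sigma\supseteq\{0,1\}$, with the following property. Let a Boolean circuit of size $N\ge t$ accept a nonempty set $A\subseteq\{0,1\}^t$. Then there is a multigraph $(V,E)$, with $\{1,\dots,t\}\subseteq V$ and $|V|+|E|\le C_0N(\log N)^{C_0}$, and a set of forbidden label pairs in $\Sigma^2$ for each edge.*

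*Let $\mathrm{unsat}(a)$ be the least fraction of edges receiving a forbidden pair, over labelings $V\to\Sigma$ that extend $a$. Then $\mathrm{unsat}(a)=0$ for $a\in A$. If $a$ is at distance at least $t/4$ from $A$, then $\mathrm{unsat}(a)\ge\varepsilon_0$.*

We may assume that there are no loops, since a loop can be replaced by an edge to a new vertex.

**Lemma A.3.** *For $0\le j\le m$ there is a linear combination $\phi_j$ of $m+1$ translates of $\sigma_m$ with $\phi_j(s)=s^j$ for $s\ge-1/8$ and $\phi_j(s)=0$ for $s\le-1/4$.*

*Proof.* For distinct $b_0,\dots,b_m\in[1/8,1/4]$, the polynomials $(s+b_i)^m$ span all polynomials of degree at most $m$. ∎

## Appendix B. Proofs of lemmas

**Proof of Lemma 2.1.** Maximizing coordinate by coordinate gives

$$
\max\{\nabla\ell_f(z)^\top(z'-z):z'\in\mathcal Z,\ \|z'-z\|\le r\}=\int_0^rM_f(z,s)\,ds=:h(z,r).
$$

Since $M_f(z,s)-k\gamma s^{k-1}$ is nonincreasing in $s$,

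$$
\max_{0\le r\le1}\{h(z,r)-\gamma r^k\}=\int_0^1\big(M_f(z,s)-k\gamma s^{k-1}\big)_+\,ds.\tag{2}
$$

Let $r=\|z'-z\|$. Taylor's formula for $r\le1$, and the Lipschitz bound for $r>1$, give

$$
\ell_f(z')-\ell_f(z)\le h(z,\min\{r,1\})+Br^{\min\{k,2\}}.
$$

Integrate this against a coupling with $\mathbb Er^k\le\delta^k$. The upper bound follows from (2) and Jensen's inequality.

For the lower bound, maximize $\mathbb Eh(Z,r(Z))$ over measurable $r:\mathcal Z\to[0,1]$ subject to $\mathbb Er(Z)^k\le\delta^k$. The objective is concave, the constraint is convex, and $r=0$ is strictly feasible. By Lagrange duality and (2), the value is $\Gamma_{\mathbb P}(f)$. Given a feasible $r$, move each $z$ to the maximizer defining $h(z,r(z))$. This raises the expected loss by at least $\mathbb Eh(Z,r(Z))-B\,\mathbb Er(Z)^2$, and $\mathbb Er(Z)^2\le\delta^{\min\{k,2\}}$. ∎

**Proof of Lemma 2.2.** Put

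$$
\varphi_\gamma(z;f)=\sup_{z'\in\mathcal Z}\{\ell_f(z')-\gamma\|z'-z\|^k\}.
$$

Every $\mathbb Q$ in the ball satisfies $\mathbb E_{\mathbb Q}\ell_f\le\gamma\delta^k+\mathbb E\varphi_\gamma(Z;f)$. By (i), the right side equals $\mathbb E\ell_f(Z')$. The law of $Z'$ lies in the ball, which gives the equality and the last inequality. The middle inequality follows from (ii) and the convexity of $\ell$. ∎

**Proof of Lemma 3.1.** In the normalized form, every pre-activation is an absolutely convex combination of $1$ and the outputs of the previous layer. By induction, pre-activations are bounded by $1$ and are $C$-Lipschitz. By Lemma A.1, the class of all possible pre-activations is small. Hence so are $\mathcal F$ and $\{\ell_f\}$.

Let $m\ge2$, so that $\sigma_m'$ is Lipschitz on $[-1,1]$. By the chain rule, $\partial_jf$ is a sum over paths from input $j$ to the output. Each path contributes the product of its weights, times at most $L$ factors of the form $\sigma_m'(\text{pre-activation})$. The absolute weight products, summed over all paths and all $j$, total at most $K$. Therefore

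$$
\partial_j\ell_f=\lambda_jg_j,\qquad\lambda_j\ge0,\qquad\sum_{j\le d}\lambda_j\le K,
$$

where each $g_j$ is $\ell'(y-f(x))$ times an absolutely convex combination of such products of factors.

The $g_j$ are bounded and $C$-Lipschitz on $\mathcal Z$, as is $\partial_y\ell_f$. This gives the hypothesis of Lemma 2.1. The $g_j$ also belong to one small class. The sum in $M_f(\cdot,r)$ is a combination, with total weight at most $2K$, of products of $(g_j)_\pm$ with one of $2d$ fixed indicators. Lemma A.1 completes the proof. ∎

## Appendix C. Proofs of theorems

### C.1 Proof of Theorem 3.2

**Step 1: a quadratic verifier.** The set $\mathrm{Far}(T)$ is accepted by a circuit of size $O(nt^2)$. Apply Lemma A.2 to it. Then $\mathrm{unsat}=0$ on $\mathrm{Far}(T)$ and $\mathrm{unsat}\ge\varepsilon_0$ on $T$.

Introduce *input variables* $\zeta_{j,i}$ for $j\le t$ and $i\in\Sigma$. Introduce *proof variables* $\pi_{v,i}$ for $v\in V$ and $i\in\Sigma$, and one further proof variable $o$. Encode a string $a$ by $\zeta^a_{j,i}=\mathbf 1\{a_j\ne i\}$. With $w_v=\deg(v)/(2|E|)$, define

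$$
\begin{aligned}
F(\zeta,\pi)={}&\sum_vw_v\Big(\sum_i\pi_{v,i}-\sum_{i<i'}\pi_{v,i}\pi_{v,i'}\Big)-\sum_{j\le t}\sum_iw_j\zeta_{j,i}\pi_{j,i}\\
&-\frac1{2|E|}\sum_{(u,v)\in E}\ \sum_{(i,i')\text{ forbidden}}\pi_{u,i}\pi_{v,i'}.
\end{aligned}
$$

We claim that

$$
\max_{\pi\text{ binary}}F(\zeta^a,\pi)=1-\tfrac12\mathrm{unsat}(a).\tag{3}
$$

Switching off a label at a vertex that has several does not decrease $F$. Neither does switching off a wrong label at an input vertex. After these changes, give each unlabeled vertex a label, choosing the correct one at input vertices. This gains $w_v$ and costs at most $\deg(v)/(2|E|)=w_v$. The maximum is thus attained at a labeling that extends $a$. Since $\sum_vw_v=1$, (3) follows.

Let $\omega_{v,i}$ be the sum of the absolute coefficients of the monomials of $F$ that contain $\pi_{v,i}$. Every monomial contains a proof variable, so $|F|\le\omega^\top|\pi|$ when all variables lie in $[-1,1]$. Put

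$$
H_2(\zeta,\pi,o)=F(\zeta,\pi)-(1-o)\,\omega^\top\pi-(1-\varepsilon_0/2)\,o.
$$

This polynomial is multilinear of degree two, has $O(|V|+|E|)$ monomials, and has absolute coefficient sum $O(1)$.

Consider binary $(\pi,o)$. If $a\in T$, then $H_2(\zeta^a,\pi,o)\le0$. For $o=1$ this follows from (3), and for $o=0$ from $F\le\omega^\top\pi$. If $a\in\mathrm{Far}(T)$, the value $\varepsilon_0/2$ is attained.

**Step 2: real arguments.** We show that $H=H_2$ has the following properties, for a small absolute constant $\tau$.

- (a′) If $a\in T$, $\zeta\ge\zeta^a$ and the proof variables lie in $[0,1]$, then $H\le0$.
- (b′) If $a\in\mathrm{Far}(T)$, then $H\ge\varepsilon_0/4$ at $\zeta=\zeta^a$ and some proof variables in $[0,1-\tau]$.
- (c′) If the input variables lie in $[-1,1]$ and the proof variables in $[-1,0]$, then $H\ge0$. Equality holds when the proof variables vanish.

For (a′), $H_2$ is nonincreasing in $\zeta$ when $\pi\ge0$, and a multilinear function is maximized at a vertex. For (b′), multiply the binary maximizer by $1-\tau$, which changes $H_2$ by $O(\tau)$. For (c′), we have $H_2\ge F+\omega^\top|\pi|\ge0$.

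We also need a piecewise linear version $H_1$. Let $\Omega_u$ be the absolute coefficient sum of the monomials of $H_2$ that contain the variable $u$. In $H_2$, replace each linear monomial $u$ by $\sigma_1(u)$ and each product $uv$ by $\sigma_1(u+v-1)$. Then, for each proof variable $u$, subtract

$$
\Omega_u\{\sigma_1(u)-2\sigma_1(u-1/2)\}.
$$

On $[0,1]$, the expression in braces is the distance from $u$ to $\{0,1\}$. Rounding a proof variable therefore does not decrease $H_1$. Also, $H_1$ is nonincreasing in $\zeta$, is $O(1)$-Lipschitz, and equals $H_2$ at binary points. This gives (a′) and (b′). Finally, $H_1$ vanishes when all input variables are at most $1$ and all proof variables are at most $0$. This gives (c′).

**Step 3: the network.** Split the $d-1$ coordinates into a block $I$ of $t|\Sigma|$ input coordinates and the remaining block $J$. For large $C_*$, we have $|J|\ge d/2$, and $J$ has room for all proof variables. Let $e^a=(\zeta^a,0)$ and $e^*=(\mathbf 1,0)$. By (a′)–(c′), the function

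$$
\xi\mapsto\rho^\mu H_\mu\big(\xi_I/\rho,\ \xi_J/(2\rho)\big)
$$

satisfies (a)–(c).

If $m=1$, it also satisfies (d), and it has the required form by the homogeneity of $\sigma_1$.

If $m\ge2$, it is a quadratic polynomial in $\xi$ with no constant term and with absolute coefficient sum $O(1)$. Replace each linear monomial $\xi_u$ by $\phi_1(\xi_u)$, and each product $\xi_u\xi_v$ by

$$
2\phi_2\big((\xi_u+\xi_v)/2\big)-\tfrac12\phi_2(\xi_u)-\tfrac12\phi_2(\xi_v).
$$

Nothing changes on $[-1/8,\infty)^{d-1}$, which contains the boxes in (a)–(c). The result satisfies (d) and has the required form. ∎

### C.2 Proof of Theorem 4.1

Lemmas 3.1 and A.1 give $\mathbb E\sup_f|\mathcal R_{\mathbb P}(f)-\mathcal R_{\mathbb P_n}(f)|\le C\sqrt{\log d/n}$. For every distribution,

$$
0\le\mathcal R_{\mathbb P,k}(f;\delta)-\mathcal R_{\mathbb P}(f)\le(K+1)\delta.\tag{4}
$$

This settles the case $m=1$.

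For $m\ge2$, apply Lemma 2.1 to both $\mathbb P$ and $\mathbb P_n$. Since $0\le M_f\le C$,

$$
\sup_f|\Gamma_{\mathbb P}(f)-\Gamma_{\mathbb P_n}(f)|\le\int_0^1\sup_{f\in\mathcal F,\ 0\le b\le C}\big|(\mathbb P-\mathbb P_n)(M_f(\cdot,r)-b)_+\big|\,dr.
$$

For each $r$, the class in the integrand is small. Taking expectations proves the first claim. The error of an empirical minimizer is at most twice the uniform deviation. ∎

### C.3 The hard distributions

Both lower bounds rest on one construction. It uses distinct points $z^a$, for $a\in\{0,1\}^t$, and at most three further points $z_2,z_3,\dots$, all in $\mathcal X\times[-1,1]$. Given a probability vector $\mathbf p$ and a law $\nu$ on strings, let $\mathbb P_{\mathbf p,\nu}$ give mass $p_1\nu(a)$ to $z^a$ and mass $p_i$ to $z_i$. We refer to the points $z^a$ as type $1$ and to $z_i$ as type $i$. For a reference vector $\mathbf p^*$, call $\mathbf p$ *admissible* if $|p_i/p_i^*-1|\le c_1$ for all $i$, where $c_1>0$ is a small constant.

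**Proposition C.1.** *Let $\ell$ be the Huber loss, $\delta\le\delta_0$ and $d\ge D_n$. The points and $\mathbf p^*$ can be chosen, with $\min_ip_i^*\ge c\delta^q$, so that the following holds. For each admissible $\mathbf p$ and each $T$ with $|T|\le2n$, there is $f_{\mathbf p,T}\in\mathcal{NN}(D_n,1,K_0)$ such that:*

*(i) If $\nu(T)=1$, then $f_{\mathbf p,T}$ minimizes the local worst-case risk under $\mathbb P_{\mathbf p,\nu}$ over all measurable functions.*

*(ii) For any $\nu$ and $\mathbb P=\mathbb P_{\mathbf p^*,\nu}$, the minimum $\mathcal R^*$ over all measurable functions is attained in $\mathcal{NN}(D_n,1,K_0)$, and*

$$
\mathcal R_{\mathbb P,k}(f_{\mathbf p,T};\delta)\ge\mathcal R^*+c\,\delta^q\,\nu(\mathrm{Far}(T)).
$$

*Proof.* **Step 1: geometry.** Write $x=(x_0,x_1,\dots,x_{d-1})$ and use the coordinates

$$
s=\tfrac12-x_0,\qquad\xi=(x_1-x_0,\dots,x_{d-1}-x_0).
$$

We write $x=[s,\xi]$. In the ball of radius $r$ around $[s,\xi]$, the face with first coordinate $s+r$ corresponds to $\xi+[0,2r]^{d-1}$. The face with first coordinate $s-r$ corresponds to $\xi+[-2r,0]^{d-1}$.

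For a scale $\rho\le1/16$ chosen below, set

$$
x^a=[0,\rho e^a],\qquad x(s)=[s,\rho e^*],\qquad z^a=(x^a,-1).
$$

Then $\|x(s)-x(s')\|=|s-s'|$, and $\|x(s)-x^a\|=s$ for $s\ge\rho/2$. For $0\le s\le2\rho$, all these points are at distance more than $\rho$ from the boundary of $\mathcal X$.

Fix $\eta\in(0,1/8]$. When $k>1$, require also that $\eta\le(1-\tau/4)^{1-k}-1$. Take $G$ from Theorem 3.2. Let $g(x)=c_2G(\xi)$, with the constant $c_2\in(0,1]$ so small that $g$ is $\eta$-Lipschitz on $\mathcal X$. Our networks have the form

$$
f(x)=\psi(s)+g(x),
$$

where $\psi$ uses $O(m)$ units with bounded weights. Thus $f\in\mathcal{NN}(D_n,1,K_0)$, with $K_0$ independent of $\rho$. By (c), $f(x(s))=\psi(s)$.

Suppose that $\psi'\ge\eta$ on $[-r,r+2\rho]$. We claim that

$$
\max_{B(x^a,r)}f\le\psi(r)+\eta(r-\rho)_+\qquad(a\in T),\tag{5}
$$

$$
\min_{B(x(b),r)}f\ge\psi(b-r)-\eta(r-\rho)_+\qquad(0\le b\le2\rho).\tag{6}
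$$

For $r\le\rho$, note that $f$ is nonincreasing in $x_0$. Its extremes are therefore attained on the two faces described above, where (a) and (c) apply. For $r>\rho$, clip a point coordinatewise to the ball of radius $\rho$. This changes $g$ by at most $\eta(r-\rho)$. In (5) it lowers $\psi$ by at most $\psi(r)-\psi(\rho)$. In (6) it raises $\psi$ by at most $\psi(b-\rho)-\psi(b-r)$. The claim follows.

In addition, (b) gives

$$
\max_{B(x^a,r)}f\ge f(x(r))+c\rho^\mu\qquad\big(a\in\mathrm{Far}(T),\ (1-\tau)\rho\le r\le\rho\big).\tag{7}
$$

**Step 2: the construction for $k>1$.** Let $x^\circ=(1,0,\dots,0)$. Set

$$
z_2=(x(b),\tfrac12),\quad z_3=(x^\circ,-1),\quad z_4=(x^\circ,\tfrac12),\quad\mathbf p^*=(p,\tfrac12-p,p,\tfrac12-p).
$$

Types $1$ and $2$ will be moved to a common covariate value. Types $3$ and $4$ will absorb the rest of the transport budget.

For a vector $\mathbf p$, put $\beta=1/(k-1)$, $u=p_1/p_2$ and $\bar u=p_3/p_4$. Define lengths $r_1,\dots,r_4$ by

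$$
r_1+r_2=b,\qquad r_2=u^\beta r_1,\qquad r_4=\bar u^\beta r_3,\qquad\sum_ip_ir_i^k=\delta^k.
$$

The last equation reads

$$
p_1(1+u^\beta)r_1^k+p_3(1+\bar u^\beta)r_3^k=\delta^k.\tag{8}
$$

Define $\gamma$ and $\theta$ by

$$
k\gamma r_3^{k-1}=1,\qquad k\gamma r_1^{k-1}=1+\theta.
$$

We choose $b$, $p$ and $\rho$ so that $r_1=(1-\tau/2)\rho$ and $\theta=1$ at $\mathbf p=\mathbf p^*$. With $u_*=p/(1/2-p)$, this means $b=(1+u_*^\beta)(1-\tau/2)\rho$ and

$$
\delta^k=(1+u_*^\beta)(1+2^{-\beta k})(1-\tau/2)^k\,p\rho^k.\tag{9}
$$

Let $\rho_0\le1/16$ be a small constant.

- If $q=k$, take $\rho=\rho_0$ and solve (9) for $p$.
- If $q<k$, so that $q=\mu$, take $p=1/100$ and solve (9) for $\rho$.

For small $\delta_0$, both cases give

$$
p\le1/100,\qquad\rho\le\rho_0,\qquad p\rho^\mu\asymp\delta^q.
$$

At $\mathbf p^*$, each term on the left of (8) is a fixed positive fraction of $\delta^k$. Passing to an admissible $\mathbf p$ therefore changes $u$, $\bar u$, $r_1$, $r_3$ and $1+\theta$ by factors $1+O(c_1)$. For small $c_1$,

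$$
(1-\tau)\rho\le r_1\le(1-\tau/4)\rho,\qquad\tfrac12\le\theta\le2,\qquad u,\bar u\le\tfrac1{40}.
$$

In particular, $r_3\le r_1$ and $\gamma\ge\rho^{1-k}/k$. If $k\le2$, then $\beta\ge1$. If $k>2$, then $u,\bar u\ge1/100$. In either case, a small $\rho_0$ ensures that

$$
\begin{gathered}
\gamma r^k\ge(K_0+1)r\quad(r\ge1/16),\qquad\gamma r^k\ge13r^2\quad(u\le r\le1),\\
6r_2\le u,\qquad r_4\le\bar u.
\end{gathered}\tag{10}
$$

Let $v=\frac12+r_2-u$ and $\bar v=\frac12+r_4-\bar u$. Define $f=f_{\mathbf p,T}$ through

$$
\psi=\bar v+(v-\theta r_1-\bar v)\phi_0+\theta\phi_1.
$$

Then $\psi(s)=v+\theta(s-r_1)$ for $s\ge-1/8$. By (d), $f=\bar v$ on $B(x^\circ,1/16)$.

Transport the points as follows:

$$
\begin{aligned}
z^a&\mapsto(x(r_1),-1-r_1),&z_2&\mapsto(x(r_1),\tfrac12+r_2),\\
z_3&\mapsto(x^\circ,-1-r_3),&z_4&\mapsto(x^\circ,\tfrac12+r_4).
\end{aligned}
$$

Type $i$ moves a distance $r_i$, so the cost is $\delta^k$. At the four destinations, $\ell'(y-f(x))$ equals $-1$, $u$, $-1$ and $\bar u$. Since $p_1=p_2u$ and $p_3=p_4\bar u$, condition (ii) of Lemma 2.2 holds.

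**Step 3: optimality of these moves.** We verify condition (i) of Lemma 2.2, assuming $a\in T$ for type $1$. Let $z'$ be at distance $r$ from the starting point.

By (10), a move with $r\ge1/16$ is no better than staying. For type $2$, the same holds when $u\le r\le1/16$. Indeed, the absolute residual is then at most $u+4r\le5r$, so the loss is at most $13r^2\le\gamma r^k$.

For all remaining moves, including $r=0$, we claim that

$$
|y'-f(x')|\le w_i+\lambda r+\eta(r-\rho)_+.\tag{11}
$$

Here $(\lambda,R)=(1+\theta,r_1)$ for types $1$ and $2$, and $(\lambda,R)=(1,r_3)$ for types $3$ and $4$. The offsets are

$$
w_1=1+\psi(0),\qquad w_2=u-(1+\theta)r_2,\qquad w_3=1+\bar v,\qquad w_4=\bar u-r_4.
$$

They satisfy $w_1,w_3\ge1$, $w_2\in[u/2,u]$ and $w_4\in[0,\bar u]$.

- For types $3$ and $4$, (11) holds because $f$ is constant on the ball.
- For type $1$, we have $f\ge v-3/8>0$ on the ball. The residual is therefore negative, and (5) applies.
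- For type $2$, (6) bounds $y'-f(x')$. In the other direction, $f(x')-y'\le-w_2+(\lambda+\eta)r\le w_2+\lambda r$, because $r\le u\le2w_2$.

Equality holds in (11) at the prescribed destination. It remains to show that $r_i$ maximizes

$$
\Phi(r)=\ell\big(w_i+\lambda r+\eta(r-\rho)_+\big)-\gamma r^k.
$$

Note that $k\gamma r^{k-1}=\lambda(r/R)^{k-1}$. For $R<r<\rho$, this gives $\Phi'\le0$. For $r>\rho$, it gives $\Phi'\le\lambda+\eta-\lambda(1-\tau/4)^{1-k}\le0$. For $r<R$,

$$
\Phi'(r)=\lambda\big[\min\{1,w_i+\lambda r\}-(r/R)^{k-1}\big].
$$

For types $1$ and $3$ this is nonnegative, and $r_i=R$.

For types $2$ and $4$ we have $w_i+\lambda R\le1$. The function $D(r)=(r/R)^{k-1}-w_i-\lambda r$ satisfies $D(0)\le0=D(r_i)\le D(R)$, with $0<r_i<R$. It is either convex or concave. In both cases $D\le0$ on $[0,r_i]$ and $D\ge0$ on $[r_i,R]$.

Hence $r_i$ maximizes $\Phi$, and Lemma 2.2 proves (i) for $k>1$.

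**Step 4: the case $k=1$.** Take $\rho=1/16$, $b_2=(1-\tau)\rho$ and $b_3=(1-\tau/2)\rho$. Set

$$
z_i=(x(b_i),\tfrac12+b_i)\quad(i=2,3),\qquad p=\frac{2\delta}{b_2+b_3},\qquad\mathbf p^*=\Big(p,\frac{1-p}2,\frac{1-p}2\Big).
$$

Again $p\rho^\mu\asymp\delta^q$. For small $c_1$, an admissible $\mathbf p$ satisfies $b_2\le\delta/p_1\le b_3$. We can therefore write $p_1=\lambda_2+\lambda_3$, with $\lambda_i\ge0$ and $\lambda_2b_2+\lambda_3b_3=\delta$.

Move $z^a$ to $(x(b_i),-1-b_i)$ with probability $\lambda_i/p_1$, and leave $z_2$ and $z_3$ in place. The cost is $\delta$. Put

$$
u_i=\lambda_i/p_i,\qquad v_i=\tfrac12+b_i-u_i,\qquad\theta=\frac{v_3-v_2}{b_3-b_2},\qquad\gamma=1+\theta.
$$

For small $\delta_0$, we have $u_i\le1/4$ and $\theta\in[1/2,2]$.

Let $U$ be the distribution function of $b_3$ plus a sum of $m-1$ independent uniform variables on $[0,(\rho-b_3)/m]$. Define

$$
\psi(s)=v_2+\theta(s-b_2)-\frac\theta2\int_{-\infty}^sU.
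$$

The integral is a fixed combination of $m$ translates of $\sigma_m$. On $|s|\le1/2$, the affine part is represented using $s=\phi_1(s+\frac12)-\frac12$. We have $\psi(b_i)=v_i$ and $\theta/2\le\psi'\le\theta$, with $\psi'=\theta/2$ beyond $\rho$. Condition (ii) of Lemma 2.2 holds because $\lambda_i=p_iu_i$.

Consider a move of length $r$ from $z^a$, with $a\in T$. Let $w=1+\psi(0)\ge1$. By (5) and $\eta\le\theta/2$, we have $f(x')-y'\le w+\gamma r$. Since $|g|\le\eta$, we also have $y'-f(x')\le\gamma r-w+\eta$. Hence

$$
\ell_f(z')-\gamma r\le\ell(w+\gamma r)-\gamma r=\ell(w),
$$

with equality at both destinations.

A move of length $r$ from $z_i$ changes the residual by at most $h=\gamma r+\eta\min\{r,1\}$. Since $\ell'\le1/2$ on $[0,1/2]$ and $\eta\le1/8$,

$$
\ell(u_i+h)-\ell(u_i)\le h-\tfrac12\min\{h,\tfrac14\}\le\gamma r.
$$

Staying is therefore optimal, and Lemma 2.2 proves (i) for $k=1$.

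**Step 5: proof of (ii).** The verifications of Lemma 2.2 used properties (a), (c) and (d) of $G$, but not (b). The zero function has these properties for all strings. Let $f^*$ be the network for $\mathbf p^*$ with $G$ replaced by zero, and let $(Z,Z')$ be the corresponding transport. For any $\nu$, Lemma 2.2 shows that $f^*$ attains $\mathcal R^*$. It also shows that $\mathbb E\ell_f(Z')\ge\mathcal R^*$ for $f=f_{\mathbf p,T}$.

When $Z=z^a$, the destination is $(x(r),-1-r)$ for some $r\in[(1-\tau)\rho,\rho]$. If $a\in\mathrm{Far}(T)$, replace $x(r)$ by the maximizer in (7). The length of the move remains $r$. The absolute residual is at least $1$, where the Huber loss is linear, so the loss increases by at least $c\rho^\mu$. Therefore

$$
\mathcal R_{\mathbb P,k}(f;\delta)\ge\mathcal R^*+c\,p\rho^\mu\,\nu(\mathrm{Far}(T)).
$$

Since $p\rho^\mu\asymp\delta^q$, this proves (ii). ∎

**Verification of Remark 4.1.** On the support of $X$, the conditional Huber minimizer depends only on $\bar x=|J|^{-1}\sum_{j\in J}x_j$. This average takes three values, separated by at least $c\rho$. Choose a smooth interpolant $\Psi$ with $|\Psi|\le1$ and $|\Psi^{(i)}|\le C_i\rho^{-i}$, and put $f_0(x)=\Psi(\bar x)$.

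The partial derivatives of $f_0$ of order $i\ge1$ are $O(d^{-i}\rho^{-i})$, with Lipschitz constants $O(d^{-i}\rho^{-i-1})$. Since $\rho\ge c\delta$, we get $f_0\in\mathcal H^\alpha$ for $\alpha>1$ and $d\ge C_\alpha\delta^{-2}$.

At each support point, at least half of the conditional mass has $|Y-f_0(X)|\le1/2$. Hence $\mathcal R_{\mathbb P}(f)-\mathcal R_{\mathbb P}(f_0)\asymp\|f-f_0\|_{L^2(\mathbb P_X)}^2$ whenever $|f|\le K$, which is the required condition.

### C.4 Proof of Theorem 4.2

Take $\mathbb P=\mathbb P_{\mathbf p^*,\nu}$ with $\nu$ uniform, and let $T$ be the set of observed strings. Then $\mathbb P_n=\mathbb P_{\hat{\mathbf p},\hat\nu}$. By Chernoff's bound, $\hat{\mathbf p}$ is admissible with probability at least $1-8\exp(-cn\delta^q)$.

On this event, $\hat\nu(T)=1$, and we let $\hat f=f_{\hat{\mathbf p},T}$. Otherwise let $\hat f$ be any empirical minimizer, which exists by compactness. Proposition C.1(i) shows that $\hat f$ is an exact minimizer. Proposition C.1(ii) and (1) give the lower bound. ∎

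### C.5 Proof of Theorem 4.3

The upper bound follows from Theorem 4.1, using an approximate minimizer if the empirical infimum is not attained. Denote the minimax quantity by $\mathfrak M$.

First take $\mathcal G=\{f_{\mathbf p^*,T}:|T|\le2n\}$. Draw strings $a_1,\dots,a_{2n}$ independently and uniformly. Let $\nu$ be their empirical law, and put $\mathbb P=\mathbb P_{\mathbf p^*,\nu}$. By Proposition C.1(i), the class $\mathcal G$ contains a global minimizer for $\mathbb P$.

Generate each observation of type $1$ by drawing an index in $\{1,\dots,2n\}$. Given the data and these indices, at least $n$ of the strings remain uniform. An estimator with values in $\mathcal G$ has the form $f_{\mathbf p^*,\hat T}$, so (1) gives $\mathbb E\,\nu(\mathrm{Far}(\hat T))\ge1/4$. By Proposition C.1(ii),

$$
\mathfrak M\ge c\delta^q.\tag{12}
$$

Next take $\mathcal G=\{f_j\}$, where $f_j(x)=\phi_0(x_j-\frac12)-\frac12$ and $j$ runs over the $d$ coordinates. We may take $K_0$ large enough that $f_j\in\mathcal F$. Under $\mathbb P^{(j)}$, let $X$ be uniform on $\{0,1\}^d$. Let $Y\in\{-1,1\}$ equal $2X_j-1$ with conditional probability $\frac12+\lambda$, where $\lambda=\frac14\sqrt{\log d/n}$.

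For $i\ne j$, the natural risk of $f_i$ exceeds that of $f_j$ by $7\lambda/8$. All gradients $\nabla f_i$ vanish on the support. Hence $M_{f_i}=|\ell'(Y-f_i(X))|$, which is stochastically smallest for $i=j$. By Lemma 2.1 when $m\ge2$, and by (4) when $m=1$, the worst-case risk of $f_i$ exceeds that of $f_j$ by at least $7\lambda/8-C\delta^q$.

The Kullback–Leibler divergence of $\mathbb P^{(j)}$ from the uniform law is at most $4\lambda^2$. By Fano's inequality, every estimator misses a uniformly chosen $j$ with probability at least $1/2$. Therefore

$$
\mathfrak M\ge c\sqrt{\log d/n}-C\delta^q.
$$

A suitable convex combination of this inequality and (12) completes the proof. ∎

### C.6 Proof of Proposition 4.4

It suffices to prove both claims with $C\epsilon$ in place of $\epsilon$.

**Reduction to polynomials.** Replace $\sigma_m$ on $[-1,1]$ by a close polynomial approximation with values in $[0,1]$. The $\ell_1$ norm of the coefficients of a polynomial is submultiplicative, and the rows of the normalized weights have $\ell_1$ norm at most $1$. By induction over the layers, every $f\in\mathcal F$ is within $\epsilon$, in supremum norm, of the convex set

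$$
\mathcal B=\{h:\ \deg h\le D,\ \|\text{coefficients of }h\|_1\le B,\ \|h\|_\infty\le K+1\}.
$$

Here $B$ and $D$ depend only on $(\epsilon,m,L,K)$. The worst-case risk is $1$-Lipschitz in the supremum norm, so we may work with $\mathcal B$.

**Reduction to finitely many multipliers.** Strong duality [7] states that

$$
\mathcal R_{\mathbb P,k}(h;\delta)=\inf_{\gamma\ge0}\{\gamma\delta^k+\mathbb E_{\mathbb P}\varphi_\gamma(Z;h)\}.
$$

The left side is at most $K+3$, and $\varphi_\gamma\ge0$ is nonincreasing in $\gamma$. Restricting $\gamma\delta^k$ to the multiples of $\epsilon$ in $[0,K+5]$ therefore costs at most $\epsilon$.

Applying only the $y$-component of a move at another starting point shows that

$$
\varphi_\gamma(z;h)\le\varphi_\gamma(\tilde z;\tilde h)+2K+4
$$

for all $z,\tilde z\in\mathcal X\times[-1,1]$ and $h,\tilde h\in\mathcal B$. Discard the multipliers for which $\varphi_\gamma$ is infinite. For each remaining one, $\varphi_\gamma$ has range of length at most $2K+4$.

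**Proof of (i).** Each $h\in\mathcal B$ is $B$ times the mean of a random signed monomial. Average $N$ independent copies, as in Maurey's argument. Apply Hoeffding's inequality on a grid of mesh $\epsilon/(BD)$, and use that both functions are $BD$-Lipschitz. For $N=O_\epsilon(d)$, some such average is within $C\epsilon$ of $h$ on all of $\mathcal X$.

There are at most $(2(d+1)^D)^N$ averages. Hence $\mathcal B$ has a $C\epsilon$-net of log-cardinality $O_\epsilon(d\log d)$. Hoeffding's inequality and a union bound over the net and the multipliers prove (i).

**Proof of (ii).** For each multiplier, $\varphi_\gamma(z;h)$ is convex in the coefficients of $h$ and $1$-Lipschitz in their $\ell_1$ norm. On a closed convex subset of an $\ell_1$ ball of radius $B$ in $\mathbb R^M$, stochastic mirror descent minimizes the expectation of such a function to expected accuracy $O(B\sqrt{\log M/n})$ [20]. Here $M\le(d+1)^D$.

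Run it for each multiplier on half of the sample. Then select the multiplier with the smallest empirical dual objective on the other half. Hoeffding's inequality bounds the selection error, which proves (ii). ∎

## References

[1] An, Y. and Gao, R. (2021). Generalization bounds for (Wasserstein) robust optimization. *NeurIPS*.

[2] Bartl, D., Drapeau, S., Obłój, J. and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A* **477**.

[3] Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Mach. Learn. Res.* **3**.

[4] Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M. and Vadhan, S. (2006). Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.* **36**.

[5] Ben-Sasson, E. and Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM J. Comput.* **38**.

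[6] Birrell, J. and Shen, X. (2026). Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871.

[7] Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* **44**.

[8] Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM* **54**.

[9] Dinur, I. and Reingold, O. (2006). Assignment testers: Towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.* **36**.

[10] Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.

[11] Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Oper. Res.* **71**.

[12] Gao, R., Chen, X. and Kleywegt, A. J. (2024). Wasserstein distributionally robust optimization and variation regularization. *Oper. Res.* **72**.

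[13] Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.

[14] Katz, G., Barrett, C., Dill, D., Julian, K. and Kochenderfer, M. (2017). Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*.

[15] Khim, J. and Loh, P.-L. (2018). Adversarial risk bounds via function transformation. arXiv:1810.09519.

[16] Lee, J. and Raginsky, M. (2018). Minimax statistical learning with Wasserstein distances. *NeurIPS*.

[17] Liu, C., Jiao, Y., Wang, J. and Huang, J. (2025). Wasserstein distributionally robust nonparametric regression. arXiv:2505.07967.

[18] Montasser, O., Hanneke, S. and Srebro, N. (2019). VC classes are adversarially robustly learnable, but only improperly. *COLT*.

[19] Mustafa, W., Lei, Y. and Kloft, M. (2022). On the generalization analysis of adversarial learning. *ICML*.

[20] Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* **19**.

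[21] Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* **11**.

[22] Xiao, J., Fan, Y., Sun, R. and Luo, Z.-Q. (2026). Adversarial Rademacher complexity of deep neural networks. *J. Mach. Learn. Res.* **27**. arXiv:2211.14966.

[23] Xiao, J., Sun, R., Long, Q. and Su, W. J. (2024). Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*.

[24] Yin, D., Ramchandran, K. and Bartlett, P. (2019). Rademacher complexity for adversarially robust generalization. *ICML*.
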